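\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\bm{F}}
\newcommand{\G}{\bm{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of the Semi-Threshold Approximation Theorem for Status Updating over Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information (AoI) measures how fresh a receiver's knowledge is. Wang and Chen studied its tradeoff with power for a first-come-first-served buffer with Bernoulli arrivals and an i.i.d.\ finite-state fading channel. Their main theorem says that a stationary policy with finite steady-state AoI can be approximated, in both AoI and power, by semi-threshold policies of every sufficiently large order. We give a short, self-contained proof. Each packet receives a deadline, and is sent either when the given policy would send it or at its deadline, whichever comes first. The new schedule is already in steady state, and it agrees with the old one whenever the old receiver's age is small. Comparing the two in a single slot proves the theorem, with explicit error bounds and no increase in AoI. The given policy need not be irreducible or have a unique steady state.
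\end{abstract}

\begin{IEEEkeywords}
Age of information, AoI-power tradeoff, constrained Markov decision process, semi-threshold policy, deadlines, coupling.
\end{IEEEkeywords}

\section{Introduction}
A remote monitor is useful only while its information is recent, and Age of Information (AoI) is the standard way to quantify this \cite{KYG}. Over a fading channel, freshness has a price. Waiting for a good channel saves power, but the buffered updates grow old in the meantime.

Wang and Chen \cite{WC} modeled this tradeoff as a Constrained Markov Decision Process (CMDP) with infinitely many states. Their algorithm searches only among \emph{semi-threshold} policies, which never leave a nonempty buffer unserved once the receiver's age has reached a level $M$. The restriction rests on their main result \cite[Theorem~6]{WC}: every stationary policy with finite steady-state AoI can be approximated by such policies, in AoI and in power, as $M\to\infty$. Earlier work on approximations of this kind falls into two groups.

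The first group truncates a Markov chain and asks whether the stationary distributions converge. In general they do not. Wolf \cite{Wolf} proved convergence for irreducible positive recurrent chains when the escaping probability is returned to a fixed state. Infanger and Glynn \cite{IG} extended this by coupling the two chains until the first exit in each regenerative cycle. Infanger, Glynn and Liu \cite{IGL} allow arbitrary returns, provided that the truncation follows the sublevel sets of a Lyapunov function. These results do not apply directly here. A scheduler cannot jump to a fixed state, and the truncation sets are dictated by the age.

The second group truncates a decision process. The general theory is in \cite[Chapter~16]{Altman} and \cite{Sennott}. Applications to age metrics, such as \cite{YBS,CE}, verify its hypotheses by estimating first-passage costs.

The only proof of the Wang--Chen theorem known to us is the original one, which also proceeds by truncation. It keeps the given policy below level $M$, reduces the resulting chain to a finite one, compares two systems of balance equations, passes to the limit, and appeals to CMDP theory for the costs. We avoid all of these steps by changing the \emph{departure times} first and reading off a policy afterwards. Two standard ideas are borrowed. Deadlines are expressed by a minimum departure curve, as in Zafer and Modiano \cite{ZM}. A schedule with memory is replaced by the conditional law of its action given its state, as in Derman and Strauch \cite{DS} and the occupation-measure method \cite{Altman}. What we need of both is proved below.

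Our contributions, all in the model of \cite{WC}, are the following.
\begin{itemize}
\item We prove the approximation theorem by comparing two schedules in one slot. The proof uses no recurrence estimate, Lyapunov function or limit of Markov chains.
\item The approximating policy has order exactly $M$ and no larger AoI than the given one. Both errors are bounded by tails of the given age distribution. When the power constraint can be met strictly with finite AoI, the optimal AoI is therefore approached at rate $O(1/M)$.
\item We show that the truncation used in \cite{WC} can converge to the wrong value when the given policy has two steady states. Our construction covers this case too.
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:policy} recall the model and its policies. Section~\ref{sec:main} states the theorem and applies it to the optimal tradeoff. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:end} concludes. The proof of the theorem is in the Appendix.

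\section{System Model}\label{sec:model}
At the start of each slot, one packet is born with probability $\lambda\in(0,1]$, independently of other slots. Packets wait in an unbounded first-come-first-served buffer. The channel states $c[n]\in\{1,\dots,W\}$ are i.i.d.\ and independent of the arrivals, with $\Pr\{c[n]=\omega\}=\alpha_\omega$ and $\sum_\omega\alpha_\omega=1$.

After the arrival in slot $n$, the transmitter sees $c[n]$ and delivers the $s[n]$ oldest packets. A rate $s\geq0$ is \emph{admissible} if it exceeds neither the number of buffered packets nor a fixed integer $S\geq1$. Rate $s$ in channel state $\omega$ uses power $P_{\omega,s}\in[0,P_{\max}]$. We need no other property of these powers.

Number the packets in order of birth, and let $t_k$ be the birth slot of packet $k$, so that $t_k<t_{k+1}$. Let $D[n]$ be the number of the last packet delivered before slot $n$. Thus $D[n+1]=D[n]+s[n]$.

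\begin{definition}
The \emph{state} in slot $n$ is $\T[n]=(A_S[n],\dots,A_1[n],A_r[n])$, where
\begin{equation}\label{eq:state}
A_r[n]=n-t_{D[n]},\qquad A_i[n]=\max\{n-t_{D[n]+i},\,-1\},\quad 1\leq i\leq S.
\end{equation}
The entry $A_r[n]$ is the \emph{receiver-AoI}. The others are the ages of the $S$ oldest buffered packets, with $-1$ marking a packet not yet born.
\end{definition}

The state records exactly which slots had an arrival, from slot $t_{D[n]}$ up to slot
\begin{equation}\label{eq:horizon}
H[n]=\min\{t_{D[n]+S},\,n\}.
\end{equation}
We call $H[n]$ the \emph{horizon} of the state.

\section{Probabilistic Scheduling Policy}\label{sec:policy}
A \emph{policy} $\F=(f_{\T}^{\omega,s})$ chooses the admissible rate $s$ with probability $f_{\T}^{\omega,s}$ when the state is $\T$ and the channel state is $\omega$. The set of policies is $\mathcal{F}$.

Let $Q(\U\mid\T,s)$ be the probability that the next state is $\U$ when $s$ packets are sent in state $\T$ and the slots after the horizon carry independent Bernoulli$(\lambda)$ arrivals. This is the transition law of \cite{WC}. We use this description instead of the formulas derived from it in \cite[Theorem~1]{WC}, which contain misprints. For instance, Case~2 there does not update the receiver-AoI when only part of the buffer is sent.

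A \emph{steady state} of $\F$ is a probability distribution $\bm\pi$ on the states such that
\begin{equation}\label{eq:balance}
\pi_{\U}=\sum_{\T,\omega,s}\pi_{\T}\,\alpha_\omega\,f_{\T}^{\omega,s}\,Q(\U\mid\T,s)\qquad\text{for all }\U.
\end{equation}
As in \cite{WC}, the AoI and the average power are the steady-state means
\begin{equation}\label{eq:costs}
A_{\F}=\E_{\bm\pi}[A_r],\qquad
P_{\F}=\sum_{\T,\omega,s}\pi_{\T}\,\alpha_\omega\,f_{\T}^{\omega,s}\,P_{\omega,s}.
\end{equation}
The second series always converges. If $\F$ has several steady states, any one of them may be chosen, and \eqref{eq:costs} refers to that choice.

\section{Optimal Tradeoff between AoI and Power}\label{sec:main}
We first state the approximation theorem, and then deduce that semi-threshold policies approach the optimum under a strictly feasible power constraint.

\subsection{Approximation by Semi-Threshold Policies}
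The following is \cite[Definition~4]{WC}, read together with the explanation that follows it there.

\begin{definition}
A policy is \emph{semi-threshold} if, for some positive integer $M$, it transmits with probability one whenever $A_r\geq M$ and the buffer is nonempty. The least such $M$ is its \emph{order}. The set of policies of order $M$ is $\mathcal{F}_M$.
\end{definition}

For $\lambda<1$, the means \eqref{eq:costs} of such a policy involve no choice.

\begin{lemma}\label{lem:unique}
If $\lambda<1$, a semi-threshold policy has at most one steady state.
\end{lemma}
\begin{IEEEproof}
From any state, an arbitrarily long run of empty slots after the horizon has positive probability. During such a run the buffer holds at most $S$ packets. Any packet left after $M$ slots forces a transmission, so the buffer empties. The chain then passes through $(-1,\dots,-1,r)$ for all large $r$ in turn. Any two states therefore lead to a common state. Hence there is at most one recurrent class, and so at most one steady state.
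\end{IEEEproof}

\begin{theorem}\label{thm:main}
Let $\F\in\mathcal{F}$ have a steady state $\bm\pi$ with $A_{\F}<\infty$. For every $M\geq3$ there is a policy $\F_M\in\mathcal{F}_M$ with a steady state, its only one if $\lambda<1$, in which
\begin{align}
0\leq A_{\F}-A_{\F_M}&\leq \E_{\bm\pi}\big[A_r\,\one\{A_r\geq M-2\}\big],\label{eq:age}\\
|P_{\F}-P_{\F_M}|&\leq P_{\max}\,{\Pr}_{\bm\pi}\{A_r\geq M-2\}.\label{eq:power}
\end{align}
In particular, for every $\varepsilon>0$ there is an $N$ such that $|A_{\F}-A_{\F_M}|<\varepsilon$ and $|P_{\F}-P_{\F_M}|<\varepsilon$ for all $M\geq N$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The last sentence of Theorem~\ref{thm:main} is \cite[Theorem~6]{WC}. Uniqueness cannot be required in general when $\lambda=1$. If also $S=1$, every semi-threshold policy keeps any large backlog constant, and so has infinitely many steady states.

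The rate of a forced transmission is left unspecified in \cite{WC}, and it does not matter here. In the steady state that we construct, the buffer holds at most one packet whenever $A_r\geq M$. So the theorem holds with any prescribed positive admissible rates for the forced transmissions.

\subsection{Convergence of the Optimal AoI}
Let $A^*$ be the infimum of $A_{\F}$ over all policies and steady states with $P_{\F}\leq P_c$. Let $A_M^*$ be the same infimum over $\mathcal{F}_M$.

\begin{theorem}\label{thm:opt}
Suppose that some policy $\G$ has a steady state with $A_{\G}<\infty$ and $\Delta=P_c-P_{\G}>0$. Then, for all sufficiently large $M$,
\begin{equation}
0\leq A_M^*-A^*\leq\frac{P_{\max}A_{\G}^2}{\Delta\,(M-2)}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first inequality holds because $\mathcal{F}_M\subset\mathcal{F}$. For the second, take $M\geq3$ so large that $\theta=P_{\max}A_{\G}/(\Delta(M-2))\leq1$. Let $\F$ satisfy $P_{\F}\leq P_c$ and $A_{\F}\leq A_{\G}$.

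Equations \eqref{eq:balance} and \eqref{eq:costs} are linear in the variables $\pi_{\T}$ and $x_{\T}^{\omega,s}=\pi_{\T}f_{\T}^{\omega,s}$. Mix these variables for $\F$ and $\G$ with weights $1-\theta$ and $\theta$, and put $f_{\T}^{\omega,s}=x_{\T}^{\omega,s}/\pi_{\T}$ wherever $\pi_{\T}>0$. This gives a policy with AoI $(1-\theta)A_{\F}+\theta A_{\G}\leq A_{\G}$ and power at most $P_c-\theta\Delta$.

Apply Theorem~\ref{thm:main} to this policy. The AoI does not increase. By Markov's inequality, the power increases by at most $P_{\max}A_{\G}/(M-2)=\theta\Delta$. Hence $A_M^*\leq A_{\F}+\theta A_{\G}$, and we take the infimum over $\F$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
The first example explains why we do not simply keep $\F$ unchanged below level $M$, as is done in \cite{WC}. Let $S=2$ and $\lambda<1$. Let $\F$ be silent when the buffer is empty or holds a single packet of positive age, and let it send one packet otherwise.

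This policy has two different steady regimes. In the first, each packet leaves in its own birth slot, and the AoI is $1/\lambda$. In the second, each packet leaves in the birth slot of its successor, and the AoI is $2/\lambda$. Forcing transmission when $A_r\geq M$ does not disturb the first regime. By Lemma~\ref{lem:unique}, it is then the only steady state. So every truncation has AoI $1/\lambda$, and none approximates the second regime. Theorem~\ref{thm:main} applies to both.

The second example shows that Theorem~\ref{thm:opt} needs $\Delta>0$, even for convergence. Let $S=1$, $W=2$, $\lambda<\alpha_2<1$, $P_{\omega,0}=0$, $P_{1,1}>P_{2,1}$ and $P_c=\lambda P_{2,1}$. Sending exactly when the channel is in state~2 and the buffer is nonempty gives a stable Geo/Geo/1 queue, with finite AoI and power $P_c$. A semi-threshold policy in steady state also sends $\lambda$ packets per slot. However, long gaps between arrivals force it to send a positive fraction of them in channel state~1. Its power therefore exceeds $P_c$, whatever its order.

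\section{Conclusions}\label{sec:end}
The approximation theorem of Wang and Chen follows from giving each packet a deadline. Because the deadlines are distinct, meeting them never violates the rate limit. Because they shift with the arrivals, the steady state is preserved. They take effect only while the original receiver-AoI is large, so the errors are bounded by tails of its distribution, which vanish when the AoI is finite.

\appendix[The Proof of Theorem~\ref{thm:main}]
Put $L=M-2\geq1$. Draw $\T[0]$ from $\bm\pi$, and number the packets so that $D[0]=0$. Fill the slots after $H[0]$ with independent Bernoulli$(\lambda)$ arrivals. This defines all the birth slots $t_0<t_1<\cdots$. Run $\F$ for one slot, and write $c=c[0]$ and $s=s[0]$. Then $D[1]=s$, and $\T[1]$ has law $\bm\pi$ by \eqref{eq:balance}.

Give packet $k\geq1$ the \emph{deadline}
\begin{equation}\label{eq:deadline}
e_k=\max\{t_k,\ t_{k-1}+L\}.
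\end{equation}
Both terms increase strictly with $k$, so $e_1<e_2<\cdots$. On the same arrivals, consider a second system in which a packet counts as delivered once the first system has delivered it or its deadline has passed:
\begin{equation}\label{eq:curve}
D'[n]=\max\big\{D[n],\ \#\{k\geq1:e_k<n\}\big\},\qquad n=0,1.
\end{equation}
Define $\T'[n]$, $A_r'[n]$ and $H'[n]$ from $D'[n]$ by \eqref{eq:state} and \eqref{eq:horizon}. Let $K=D'[0]$, so that packet $K+1$ is the first with a nonnegative deadline. The rate of the second system in slot~0 is
\begin{equation}\label{eq:rate}
s'=D'[1]-D'[0]=\max\big\{s-K,\ \one\{e_{K+1}=0\}\big\}.
\end{equation}
We first compare the two systems on each sample path.

\begin{lemma}\label{lem:path}
(a) The rate $s'$ is admissible in $\T'[0]$.

(b) We have $0\leq A_r'[0]\leq A_r[0]$. If $A_r[0]<L$, then $\T'[0]=\T[0]$ and $s'=s$.

(c) If $A_r'[0]>L$ and the second buffer is nonempty, then it holds a single packet, of age~0, and $s'=1$.
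\end{lemma}
\begin{IEEEproof}
(a) By \eqref{eq:rate}, $0\leq s'\leq S$. Each packet sent has been born: either the first system sends it too, or it is packet $K+1$ and $t_{K+1}\leq e_{K+1}=0$.

(b) The inequalities say that $t_0\leq t_K\leq0$, which holds because $K=0$ or $t_K\leq e_K<0$. If $-t_0<L$, then $e_1>0$, so $K=0$ and $s'=s$.

(c) Here $t_K+L<0\leq e_{K+1}$, so $t_{K+1}=e_{K+1}\geq0$. A nonempty buffer means $t_{K+1}\leq0$. Hence $t_{K+1}=e_{K+1}=0$, and $s'=1$ by \eqref{eq:rate} and (a).
\end{IEEEproof}

Next we check that the second system is in steady state and obeys the same transition law.

\begin{lemma}\label{lem:law}
(a) The states $\T'[0]$ and $\T'[1]$ have the same law.

(b) Given $(\T'[0],c,s')$, the law of $\T'[1]$ is $Q(\,\cdot\mid\T'[0],s')$.
\end{lemma}
\begin{IEEEproof}
Reveal $(\T[0],c,s)$, and then inspect the slots after $H[0]$ one at a time. If we stop by a rule that uses only what has been seen, the remaining slots are still i.i.d.\ Bernoulli$(\lambda)$ and independent of what has been seen. This follows by conditioning on the slot at which we stop. We use two such rules.

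(a) Stop at $H[1]=\min\{t_{s+S},1\}\geq H[0]$, when $\T[1]$ is known. It follows that for $n=1$, just as for $n=0$, the state $\T[n]$ has law $\bm\pi$ and is followed after its horizon by independent Bernoulli arrivals. So the sequence $y_i=t_{D[n]+i}-n$, $i\geq0$, has the same law for both values of $n$. Since the deadlines increase, \eqref{eq:curve} gives
\[
D'[n]-D[n]=\#\big\{i\geq1:\max\{y_i,\,y_{i-1}+L\}<0\big\}.
\]
Thus $\T'[n]$ is a function of $(y_i)_{i\geq0}$, and the function does not depend on $n$.

(b) Stop at $H'[0]=\min\{t_{K+S},0\}\geq H[0]$. This means stopping at the $S$th packet with a nonnegative deadline, or at slot~0 if that comes first. The rule is allowed because a packet's deadline is known as soon as the packet is seen. When we stop, either packet $K+1$ has been seen, or it is born after slot~0 and has a positive deadline. In both cases $K$, $\T'[0]$ and $s'$ are known. Given $(\T'[0],c,s')$, the slots after $H'[0]$ are therefore i.i.d.\ Bernoulli$(\lambda)$. This is the situation that defines $Q$.
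\end{IEEEproof}

Now let $\bm\pi'$ be the law of $\T'[0]$, and define $\F_M=(g_{\T}^{\omega,j})$ by
\begin{equation}
g_{\T}^{\omega,j}=\Pr\{s'=j\mid\T'[0]=\T,\ c=\omega\}.
\end{equation}
Where the conditioning event has probability zero, let $\F_M$ send one packet if $A_r\geq M$ and the buffer is nonempty, and be silent otherwise. By Lemma~\ref{lem:path}(a), this is a policy.

By Lemma~\ref{lem:path}(c), $\F_M$ transmits whenever $A_r\geq M$ and the buffer is nonempty. By the same statement, states with $A_r=M-1>L$ and $A_1=M-2\geq1$ have probability zero, so $\F_M$ is silent in them. Its order is therefore exactly $M$.

The state $\T'[0]$ depends only on the birth slots, so it is independent of $c$. Hence
\begin{equation}\label{eq:joint}
\Pr\{\T'[0]=\T,\ c=\omega,\ s'=j\}=\pi'_{\T}\,\alpha_\omega\,g_{\T}^{\omega,j}.
\end{equation}
With Lemma~\ref{lem:law}, this gives
\[
\pi'_{\U}=\Pr\{\T'[1]=\U\}=\sum_{\T,\omega,j}\pi'_{\T}\,\alpha_\omega\,g_{\T}^{\omega,j}\,Q(\U\mid\T,j).
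\]
So $\bm\pi'$ is a steady state of $\F_M$. If $\lambda<1$, it is the only one by Lemma~\ref{lem:unique}.

Finally, \eqref{eq:costs} and \eqref{eq:joint} give
\[
A_{\F}-A_{\F_M}=\E\big[A_r[0]-A_r'[0]\big],\qquad
P_{\F}-P_{\F_M}=\E\big[P_{c,s}-P_{c,s'}\big].
\]
By Lemma~\ref{lem:path}(b), both differences inside the expectations vanish when $A_r[0]<L$. Otherwise the first lies between $0$ and $A_r[0]$, and the second is at most $P_{\max}$ in absolute value. This proves \eqref{eq:age} and \eqref{eq:power}. Their right-hand sides tend to zero as $M\to\infty$, because $\E_{\bm\pi}[A_r]<\infty$.\hfill$\blacksquare$

\end{document}
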